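\documentclass[10pt,twoside,twocolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Xs}{\mathcal{X}^{\star}}
\newcommand{\proj}{\mathrm{P_{B}}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Simple convergence proofs for asynchronous cooperative
  localization with the disk relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We revisit the asynchronous method of Soares, Xavier, and Gomes for
  localizing a sensor network from range measurements. Their main
  theorem says that, under random node activations, the iterates
  almost surely approach the minimizers of a convex relaxation. We
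  give a short deterministic proof, valid for every order of
  activations in which each node wakes up infinitely often. It covers
  exact and gradient updates at once, and takes no expectations. For
  gradient updates we also recover almost sure convergence to a single
  point, with arbitrary positive activation probabilities and without
  any martingale convergence theorem. Both proofs rest on one
  inequality for the cost, which we derive in full.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The data gathered by a sensor network are of little use until the
sensors know where they are. Large networks have neither a fusion
center nor a common clock, so it is attractive to let each sensor wake
up on its own and correct its position from what its neighbors last
announced. Soares, Xavier, and Gomes~\cite{SXG} proposed such a method
and analyzed it with supermartingales. The purpose of this paper is to
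show that much less is needed.

\subsection{Problem statement}
\label{sec:problem-statement}

Let $\mathcal{G}$ be an undirected graph on the sensors $1,\dots,n$,
whose positions $x=(x_1,\dots,x_n)$, $x_i\in\reals^p$, are to be
estimated. Each edge $i\sim j$ carries a measured range
$d_{ij}\geq 0$. Sensor~$i$ also holds ranges $r_{il}\geq 0$ to a
possibly empty finite set $\mathcal{A}_i$ of anchors, located at known
points~$a_l$. The method of~\cite{SXG} fits these data by updating one
sensor at a time so as to reduce a convex cost~$\hat f$. We ask whether
the iterates approach the minimizers of~$\hat f$, and whether they
settle on one of them.

\subsection{Contributions}
\label{sec:contributions}

Our main contribution is a proof of the almost sure convergence
theorem~\cite[Th.~2]{SXG} that works on each sample path separately.
The idea is as follows. Suppose the gradient $g$ at a cluster point $y$
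were nonzero. Late in the run, a sensor with $g_i\neq 0$ can only be
activated while $g^\top(x-y)$ is below a fixed negative number. The
other sensors cannot change $g^\top(x-y)$ at all. Hence the iterates
eventually stay in a closed half-space that misses~$y$, which is
absurd.

We complete the picture by reproving convergence to a
point~\cite[Th.~3]{SXG}, through an induction on the number of steps,
and the complexity statement~\cite[Prop.~4]{SXG}, through a telescoping
sum. No result from the papers discussed next is used in our proofs.

\subsection{Related work}
\label{sec:related-work}

\subsubsection*{Random activations}

In~\cite{SXG}, convergence to the solution set comes from a
supermartingale that accumulates squared gradient norms. Convergence to
a point needs, in addition, the Robbins--Siegmund theorem~\cite{RS} and
an argument imported from~\cite{Bertsekas}.

The shortest earlier route that we know to the first result adapts
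Nesterov's analysis of random coordinate descent~\cite{Nesterov2012};
see also~\cite{LuXiao}. One averages the decrease of the cost over the
active node, bounds the gradient from below by the optimality gap,
applies Jensen's inequality, solves a quadratic recursion for the mean
gap, and passes to sample paths by monotonicity. This yields a rate,
but it depends on the law of the activations. We replace these steps by
the pathwise inequality~\eqref{eq:trap}, and the law is used only to
see that no node stays asleep forever.

The standard route to the second result is stochastic quasi-Fej\'er
monotonicity~\cite{CP,SV}. It applies the Robbins--Siegmund theorem at
each point of a countable dense set of minimizers, and then extends the
conclusion to all minimizers. We take from~\cite{CP} the norm weighted
by the activation probabilities, but we use a single reference point,
close to a late iterate, and Ville's maximal inequality~\cite{Ville}.
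This strategy is not ours: it is that of stochastic Lyapunov
stability~\cite{Kushner}, and Pischke and Powell~\cite{PP} develop
a general version in metric spaces by means of measurable selections.
Our part is to reduce it, for the present method, to a few lines that
involve only finite averages and bounded convergence.

\subsubsection*{Arbitrary activations}

Relaxation in a free order has a long history for the duals of strictly
convex programs. Bertsekas and El Baz~\cite{BE} treat network flows,
and the closest work that we know is Kiwiel's general theory of
free-steering dual ascent~\cite{Kiwiel}. We therefore do not claim to
have discovered that the order can be free; what we offer is a direct
proof, with no duality and no strict convexity. The device of waiting
for the first index at which a cluster point is not stationary is
borrowed from the study of unrestricted products of paracontractions
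and Bregman projections~\cite{EKN,BB}. Here it is combined with the
observation that a linear function of the iterate stays constant during
the wait.

\section{Convex relaxation}
\label{sec:convex-relaxation}

The disk relaxation~\cite{SXG,Gholami} penalizes a distance only when
it exceeds the measured range. With $t_+=\max(t,0)$, its cost is
\begin{align}
  \hat f(x)={}&\frac12\sum_{i\sim j}
  \bigl(\|x_i-x_j\|-d_{ij}\bigr)_+^2 \nonumber\\
  &+\frac12\sum_{i}\sum_{l\in\mathcal{A}_i}
  \bigl(\|x_i-a_l\|-r_{il}\bigr)_+^2 .
  \label{eq:cost}
\end{align}
We write $\hat f^\star$ for its infimum, $\Xs$ for its set of
minimizers, and $\mathrm{d}_{\Xs}$ for the Euclidean distance to~$\Xs$.

Let $Mx$ stack one vector $x_i-x_j$ for each edge and one copy of $x_i$
for each $l\in\mathcal{A}_i$. Let $\mathrm{B}$ be the product of the
corresponding closed balls, with center $0$ and radius $d_{ij}$, or
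center $a_l$ and radius~$r_{il}$. If $\proj$ is the projection
onto~$\mathrm{B}$, then
\begin{equation*}
  \hat f(x)=\tfrac12\|R(x)\|^2,\qquad R(x)=Mx-\proj(Mx).
\end{equation*}

\section{Distributed sensor network localization}
\label{sec:method}

\subsection{Gradient and Lipschitz constant of $\hat f$}

As in~\cite{SXG}, set $L=2\delta_{\max}+\max_i|\mathcal{A}_i|$, where
$\delta_{\max}$ is the largest degree in~$\mathcal{G}$. The cost has
the $L$-Lipschitz gradient $\nabla\hat f=M^\top R$, and for all $x,y$,
\begin{align}
  \hat f(x)\geq{}&\hat f(y)+\nabla\hat f(y)^\top(x-y)\nonumber\\
  &+\frac1{2L}\|\nabla\hat f(x)-\nabla\hat f(y)\|^2 .
  \label{eq:key}
\end{align}
This is the textbook inequality for smooth convex
functions~\cite[Th.~2.1.5]{Nesterov2004}. Lemma~\ref{lem:basic} checks
it directly for~$\hat f$.

\subsection{Asynchronous method}

At step $k\geq1$, the node $i=\xi_k$ is activated and the others keep
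their positions. Write $x=x(k-1)$, and let $\nabla_i$ be the gradient
with respect to~$x_i$. The active node performs either the \emph{exact
update}\footnote{This is the update in Algorithm~2 of~\cite{SXG}, to
  which the theorem there refers. The local subproblem displayed
  in~\cite{SXG} for computing it gives the intersensor terms weight
  $1/4$; to agree with~\eqref{eq:exact}, that weight should be $1/2$.}
\begin{equation}
  \label{eq:exact}
  x_i(k)\in\argmin_{u\in\reals^p}
  \hat f(x_1,\dots,x_{i-1},u,x_{i+1},\dots,x_n),
\end{equation}
with ties broken in any way, or the \emph{gradient update}
\begin{equation}
  \label{eq:gradient}
  x_i(k)=x_i-\tfrac1L\nabla_i\hat f(x).
\end{equation}
We denote by $T_ix$ the configuration that results
from~\eqref{eq:gradient}.

The schedule $(\xi_k)$ is \emph{fair} if every node occurs in it
infinitely often. It is \emph{random} if the $\xi_k$ are independent,
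with $\prob(\xi_k=i)=P_i>0$. We regard $x(0)$ as fixed; a random
initialization independent of the schedule is handled by conditioning
on it.

\section{Theoretical analysis}
\label{sec:analysis}

Throughout the paper we work under the hypothesis of~\cite{SXG}, and
no other. It gives $L>0$ and, by Lemma~\ref{lem:basic}, ensures that
the minimum in~\eqref{eq:exact} is attained and that $\Xs$ is nonempty
and compact.

\begin{assumption}
  \label{as:connected}
  The graph $\mathcal{G}$ is connected, and
  $\mathcal{A}_i\neq\varnothing$ for some~$i$.
\end{assumption}

\subsection{Convergence guarantees}

Our numbering matches that of~\cite{SXG}, and each statement contains
its counterpart there. The theorems are proved in
Appendix~\ref{sec:theorems}.

\begin{theorem}[Convergence to the solution set]
  \label{th:set}
  Let each step use either~\eqref{eq:exact} or~\eqref{eq:gradient}.
  For every fair schedule,
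  \begin{equation}
    \label{eq:set}
    \lim_{k\to\infty}\mathrm{d}_{\Xs}(x(k))=0 .
  \end{equation}
  In particular, \eqref{eq:set} holds almost surely for a random
  schedule.
\end{theorem}

Thus the gaps between two activations of a node may be unbounded, and
an adversary may choose the order, the type of each update, and the
minimizer in~\eqref{eq:exact}.

\begin{theorem}[Almost sure convergence to a point]
  \label{th:point}
  Let every step use~\eqref{eq:gradient}, and let the schedule be
  random. Then, almost surely, $x(k)$ converges to a point of~$\Xs$.
\end{theorem}

The statement in~\cite{SXG} is the case $P_i=1/n$. Unequal
probabilities cost nothing if distances are measured by
\begin{equation*}
  \|x\|_w^2=\sum_i\frac{\|x_i\|^2}{P_i},\qquad
  D(x)=\min_{z\in\Xs}\|x-z\|_w^2 .
\end{equation*}

\subsection{Iteration complexity}

\begin{proposition}[Iteration complexity]
  \label{prop:complexity}
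  In the setting of Theorem~\ref{th:point}, let $\epsilon>0$ and
  $\rho\in(0,1)$. Then
  $\prob(\hat f(x(k))-\hat f^\star\leq\epsilon)\geq1-\rho$ whenever
  $k+1\geq L\,D(x(0))/(2\rho\epsilon)$.
\end{proposition}

\begin{proof}
  Let $z\in\Xs$ attain $D(x(0))$. Apply Lemma~\ref{lem:step}(2) at
  $x(0),\dots,x(k)$, take expectations, and add. The cost never
  increases, by Lemma~\ref{lem:step}(1), so
  \begin{equation*}
    \tfrac2L(k+1)\,\expect\bigl[\hat f(x(k))-\hat f^\star\bigr]
    \leq D(x(0)).
  \end{equation*}
  Markov's inequality gives the claim.
\end{proof}

For $P_i=1/n$ and $\epsilon<\hat f(x(0))-\hat f^\star$, the threshold
$k\geq 2nb/\epsilon+2-n$ of~\cite[Prop.~4]{SXG} follows on taking
\begin{equation*}
  b=\frac{L}{4\rho}\,\mathrm{d}^2_{\Xs}(x(0))
  +\frac12\bigl(\hat f(x(0))-\hat f^\star\bigr).
\end{equation*}
The longer analysis in~\cite{LuXiao} has a better dependence on~$\rho$.

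\section{Concluding remarks}
\label{sec:conclusion}

Randomness plays no part in bringing the asynchronous method to the
solution set: it is enough that no sensor is neglected forever. The
proofs use the cost only through Lemma~\ref{lem:basic}, so they apply
unchanged to any convex function on a Euclidean space with a Lipschitz
gradient and bounded sublevel sets.

Our proof of convergence to a single point does use randomness, and we
do not know whether fairness would suffice there. As in~\cite{SXG}, no
such convergence is asserted for the exact update.

\appendices

\section{Auxiliary Lemmas}
\label{sec:lemmas}

The facts in this appendix are standard. We prove them so that the
whole argument can be checked here.

\begin{lemma}[Properties of the cost]
  \label{lem:basic}
  The sublevel sets of $\hat f$ are compact. Moreover, $\hat f$ has the
  $L$-Lipschitz gradient $M^\top R$ and satisfies~\eqref{eq:key}.
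\end{lemma}

\begin{proof}
  By~\eqref{eq:cost}, no link is longer than its measured range plus
  $(2\hat f(x))^{1/2}$. Every sensor is joined to an anchor by a chain
  of links, so the sublevel sets are bounded. They are closed by
  continuity.

  Put $G=M^\top R$. The projection onto a closed convex set satisfies
  $R(y)^\top(\proj(Mx)-\proj(My))\leq0$. Therefore
  \begin{align*}
    G(y)^\top(x-y)&\leq R(y)^\top(R(x)-R(y))\\
    &=\hat f(x)-\hat f(y)-\tfrac12\|R(x)-R(y)\|^2 .
  \end{align*}
  From $\|x_i-x_j\|^2\leq2\|x_i\|^2+2\|x_j\|^2$ we get
  $\|Mx\|^2\leq L\|x\|^2$, and hence
  $\|G(x)-G(y)\|^2\leq L\|R(x)-R(y)\|^2$. This proves~\eqref{eq:key}
  with $G$ in place of $\nabla\hat f$. Adding that inequality to its
  copy with $x$ and $y$ exchanged shows that $G$ is $L$-Lipschitz. The
  two copies also place $\hat f(x)-\hat f(y)-G(y)^\top(x-y)$ between
  $0$ and $(G(x)-G(y))^\top(x-y)\leq L\|x-y\|^2$. So $G=\nabla\hat f$.
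\end{proof}

\begin{lemma}[One step]
  \label{lem:step}
  Let $x$ be any configuration.
  \begin{enumerate}
  \item If $x^+$ results from either update of node~$i$, then
    \begin{equation}
      \label{eq:descent}
      \|\nabla_i\hat f(x)\|^2\leq2L\bigl(\hat f(x)-\hat f(x^+)\bigr).
    \end{equation}
  \item For every $z\in\Xs$,
    \begin{equation*}
      \sum_iP_i\|T_ix-z\|_w^2\leq
      \|x-z\|_w^2-\tfrac2L\bigl(\hat f(x)-\hat f^\star\bigr).
    \end{equation*}
  \end{enumerate}
\end{lemma}

\begin{proof}
  1) Put $u=\nabla_i\hat f(x)$ and $v=\nabla_i\hat f(x^+)$. Either
  $v=0$ or $x_i-x_i^+=u/L$, so in both cases
  $v^\top(x_i-x_i^+)=v^\top u/L$. Then~\eqref{eq:key} with $y=x^+$
  gives
  \begin{equation*}
    2L\bigl(\hat f(x)-\hat f(x^+)\bigr)
    \geq2v^\top u+\|u-v\|^2\geq\|u\|^2 .
  \end{equation*}

  2) The map $T_i$ changes only block~$i$, whose weight is $1/P_i$.
  Expanding the squares, the left-hand side equals
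  \begin{equation*}
    \|x-z\|_w^2+\tfrac2L\Bigl(\nabla\hat f(x)^\top(z-x)
    +\tfrac1{2L}\|\nabla\hat f(x)\|^2\Bigr).
  \end{equation*}
  Since $\nabla\hat f(z)=0$, inequality~\eqref{eq:key} for the pair
  $(z,x)$ bounds the parenthesis by $\hat f^\star-\hat f(x)$.
\end{proof}

\section{Proofs of Theorems in Section~\ref{sec:analysis}}
\label{sec:theorems}

\begin{proof}[Proof of Theorem~\ref{th:set}]
  By~\eqref{eq:descent} the cost never increases, so the iterates are
  bounded. It suffices to show that $g=\nabla\hat f(y)$ vanishes at
  every cluster point~$y$, because~\eqref{eq:key} then gives
  $y\in\Xs$. Set
  \begin{equation*}
    e_k=\hat f(x(k))-\hat f(y),\qquad s_k=g^\top(x(k)-y).
  \end{equation*}
  Then $e_k\downarrow0$, and $s_k\to0$ along a subsequence. For
  $i=\xi_{k+1}$, inequalities~\eqref{eq:descent} and~\eqref{eq:key}
  give, respectively,
  \begin{align*}
    \|\nabla_i\hat f(x(k))\|^2&\leq2Le_k,\\
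    \|\nabla_i\hat f(x(k))-g_i\|^2&\leq2L(e_k-s_k).
  \end{align*}
  Using $\|a-b\|^2\leq2\|a\|^2+2\|b\|^2$, we obtain
  \begin{equation}
    \label{eq:trap}
    \|g_{\xi_{k+1}}\|^2\leq4L(2e_k-s_k).
  \end{equation}

  Suppose $g\neq0$. Given $m$, let $k\geq m$ be the first index with
  $g_{\xi_{k+1}}\neq0$, which exists by fairness. From $x(m)$ to $x(k)$
  only nodes with $g_i=0$ move, so $s_k=s_m$. Since also $e_k\leq e_m$,
  \eqref{eq:trap} yields
  \begin{equation*}
    0<\min_{i:\,g_i\neq0}\|g_i\|^2\leq4L(2e_m-s_m)
    \quad\text{for all }m.
  \end{equation*}
  The right-hand side tends to zero along a subsequence, a
  contradiction.

  Finally, a random schedule is almost surely fair: node $i$ is absent
  from $N$ given steps with probability $(1-P_i)^N$, which tends to
  zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:point}]
  Fix $\epsilon>0$ and $z\in\Xs$. Let $q_N(x)$ be the probability that
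  the run started at $x$ has $\|x(k)-z\|_w\geq\epsilon$ for some
  $0\leq k<N$. We claim that
  \begin{equation}
    \label{eq:escape}
    q_N(x)\leq\|x-z\|_w^2/\epsilon^2\quad\text{for all $x$ and $N$}.
  \end{equation}
  This is clear if $N=0$ or $\|x-z\|_w\geq\epsilon$. Otherwise
  $q_N(x)=\sum_iP_i\,q_{N-1}(T_ix)$, and~\eqref{eq:escape} follows by
  induction from Lemma~\ref{lem:step}(2).

  Now let $\pi(x)$ be the probability that the run started at $x$
  satisfies
  \begin{equation*}
    \limsup_{k,l\to\infty}\|x(k)-x(l)\|_w>2\epsilon .
  \end{equation*}
  Such a run cannot stay within distance $\epsilon$ of~$z$. Letting
  $N\to\infty$ in~\eqref{eq:escape} and minimizing over $z$ gives
  $\pi(x)\leq D(x)/\epsilon^2$. The displayed event is unaffected by
  dropping the first $m$ iterates. Conditioning on the finitely many
  values of $(\xi_1,\dots,\xi_m)$, we therefore get
  \begin{equation*}
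    \pi(x(0))=\expect\bigl[\pi(x(m))\bigr]
    \leq\expect\bigl[D(x(m))\bigr]/\epsilon^2 .
  \end{equation*}
  By Theorem~\ref{th:set}, $D(x(m))\to0$ almost surely. All iterates
  lie in the compact set $\{\hat f\leq\hat f(x(0))\}$, so bounded
  convergence gives $\pi(x(0))=0$. Taking $\epsilon=1,1/2,1/3,\dots$
  shows that $x(k)$ is almost surely a Cauchy sequence. Its limit lies
  in $\Xs$ by Theorem~\ref{th:set}.
\end{proof}

\end{document}
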